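# On the speed of uniform convergence in Mercer's theorem for stationary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The remainder of a Mercer series after $N$ terms has trace $\sum_{i>N}\lambda_i$. We determine how large its supremum norm can be for translation invariant kernels, with no assumption on smoothness or on the spectral measure. For every radial kernel on a union of balls of fixed radius, we bound the ridge leverage function, up to the boundary, by the Fredholm log-determinant. Consequently, the uniform error has the order of the trace whenever $\lambda_N=\mathcal O(\lambda_{2N})$, and a fractional power of the integral operator has a continuous kernel exactly when it has finite trace. Among convex bodies, the ball condition is necessary for our inequality. Corners and anisotropy cause a polynomial loss, which we find exactly. If $\lambda_i=\mathcal O(i^{-\beta})$, the worst uniform error in $\mathbb R^n$ has order $N^{-\beta(\beta-1)/(\beta-1+\kappa)}$. Here $\kappa=\frac n{n-1}$ for radial kernels on polytopes, while for general stationary kernels $\kappa=\frac{n+1}2$ on smooth domains and $\kappa=n$ on polytopes. On an arbitrary convex body, the worst case over stationary kernels is determined by the volumes of caps.

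## 1. Introduction

Truncated Mercer expansions are a basic tool in the analysis of kernel regression [7, 17], low-rank approximation [3] and Gaussian process optimization [12, 13]. The eigenvalues of a kernel can often be estimated, whereas its eigenfunctions are rarely known. One therefore wants uniform error bounds that involve only the eigenvalues. This paper gives sharp bounds of that kind for translation invariant kernels.

Let $\Omega\subset\mathbb R^n$ be a nonempty compact set that equals the closure of its interior, and let $|\Omega|$ be its volume. A continuous positive definite kernel $K:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is *stationary* if it depends only on $x-y$, and *radial* if it depends only on $|x-y|$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of its integral operator $\mathrm O_K$ on $L_2(\Omega)$, with continuous orthonormal eigenfunctions $\phi_i$. To simplify notation, we assume that there are infinitely many. Put
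$$
K_N(x,y)=\sum_{i>N}\lambda_i\phi_i(x)\phi_i(y),\qquad C_K^N=\sup_{\Omega\times\Omega}|K_N|=\sup_{x\in\Omega}K_N(x,x),\qquad S_K^N=\sum_{i>N}\lambda_i .
$$
We write $a\asymp b$ if $a=\mathcal O(b)$ and $b=\mathcal O(a)$.

Integration over the diagonal gives $C_K^N\ge S_K^N/|\Omega|$. For general Mercer kernels there is no converse: eigenfunctions with disjoint supports give kernels with $\lambda_i=2^{-i}$ for which $C_K^N$ tends to zero arbitrarily slowly. Takhanov [15] proved that $C_K^N=\mathcal O((S_K^N)^{m/(m+n)})$ for all $C^{2m}$ Mercer kernels on Lipschitz domains, stationary or not.

The ideal bound $C_K^N=\mathcal O(S_K^N)$ holds if the eigenfunctions are uniformly bounded, a hypothesis that is often made and seldom verified (see [9]). Estimates without polynomial loss are also known for periodic kernels, dot-product kernels on a full sphere, and Sobolev kernels [7, 14, 17]. They use explicit eigenfunctions or an identification of the reproducing kernel Hilbert space (RKHS) with a classical function space. Neither is available for a general stationary kernel on a domain with boundary.

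We work with the *ridge leverage function* and the *log-determinant*, or information gain:
$$
\rho(x,t)=\sum_i\frac{\lambda_i}{\lambda_i+t}\,\phi_i(x)^2,\qquad \Gamma(t)=\sum_i\log\Big(1+\frac{\lambda_i}t\Big),\qquad t>0 .
$$
We say that $\Omega$ satisfies the *ball condition* if it is a union of closed balls of one radius $r>0$. Every compact domain with $C^2$ boundary does.

**Theorem 1.** *Let $\Omega$ satisfy the ball condition with radius $r$, and let $V$ be the volume of a ball of radius $r/2$. Every radial kernel satisfies*
$$
\rho(x,t)\le \frac{\Gamma(t)}V\qquad(x\in\Omega,\ t>0).\tag{1}
$$
*For every $N\ge1$,*
$$
C_K^N\le\frac2V\Big(S_K^N+\lambda_{N+1}\sum_{i\le N}\log\Big(1+\frac{\lambda_i}{\lambda_{N+1}}\Big)\Big),\qquad
C_K^{2N}\le\frac2V\,S_K^N\Big(1+\log\Big(1+\frac{S_K^0}{S_K^N}\Big)\Big).\tag{2}
$$
*If $\lambda_N=\mathcal O(\lambda_{2N})$, then $C_K^N\asymp S_K^N$.*

The constants in (1) and (2) do not depend on the kernel, which need only be continuous. For $n=1$ the theorem covers all stationary kernels on an interval. Its geometric hypothesis is exactly the right one for (1) among convex bodies, that is, compact convex sets with nonempty interior.

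**Theorem 2.** *Let $\Omega$ be a convex body. There is a constant $A$ such that $\rho(x,t)\le A\Gamma(t)$ for all radial kernels, all $x\in\Omega$ and all $t>0$ if and only if $\Omega$ satisfies the ball condition.*

Without rotation invariance, the eigenvalues still control $C_K^N$, but the shape of the domain enters the rate. For a convex body $D$, let
$$
v(h)=\min_{|\theta|=1}\Big|\Big\{y\in D:\ \theta\cdot y\ge\max_{z\in D}\theta\cdot z-h\Big\}\Big|
$$
be the least volume of a cap of width $h$.

**Theorem 3.** *Let $\Omega$ be a union of congruent copies of a convex body $D$. There is a constant $A$, depending only on $D$, such that every stationary kernel satisfies*
$$
C_K^N\le A\,e^{h\Gamma(t)}\Big(\frac th+\frac{\lambda_{N+1}}{v(h)}\Big)\qquad(t>0,\ 0<h\le1).\tag{3}
$$
*If $\Omega=D$, $\beta>1$, and $h_N$ is the solution of $h^{\beta-1}v(h)=N^{-\beta}$, then*
$$
\sup\big\{C_K^N:\ K\text{ stationary},\ \lambda_i\le i^{-\beta}\text{ for all }i\big\}\asymp h_N^{\beta-1}.\tag{4}
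$$

The next theorem gives the exact exponents for the standard domains.

**Theorem 4.** *Let $n\ge2$ and $\beta>1$. Define $\kappa$ by the table, and put $\alpha=\kappa/(\beta-1+\kappa)$.*

| | $\Omega$ satisfies the ball condition | $\Omega$ is a convex polytope |
|---|:-:|:-:|
| $K$ radial | $1$ | $n/(n-1)$ |
| $K$ stationary | $(n+1)/2$ | $n$ |

*If $\lambda_i=\mathcal O(i^{-\beta})$, then*
$$
\sup_{x\in\Omega}\rho(x,t)=\mathcal O(t^{-\alpha})\quad(t\to0),\qquad C_K^N=\mathcal O\big(N^{-\beta(1-\alpha)}\big).
$$
*In each of the four cases, every domain of the given type carries a kernel of the given type with $\lambda_i\asymp i^{-\beta}$ and $C_K^N\asymp N^{-\beta(1-\alpha)}$. The upper bounds in the last column hold on every union of congruent convex bodies, and hence on every Lipschitz domain.*

For example, let $n=2$ and $\lambda_i\asymp i^{-2}$, so that $S_K^N\asymp N^{-1}$. Every such radial kernel has uniform error of order $N^{-1}$ on a disc. On a square, a radial kernel with the same eigenvalue decay can have uniform error of order $N^{-2/3}$.

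The proofs of (1) and (3) build up the log-determinant by adding observations in an order that makes each new observation resemble the point $x$. Several ingredients are classical. On an interval, the derivative of the log-determinant in the endpoint is given by the resolvent kernel there; this is Duncan's relation between information and filtering error [6]. Growing discs were used to filter isotropic fields in [10], and the discrete chain rule for information gain appears in [13]. Translation arguments give one-dimensional leverage bounds in [2]. The closest inequality to (1) that we know is in [12], where uniformly bounded eigenfunctions are assumed.

## 2. Proof of the main theorems

Below, $B_r$ is the closed ball of radius $r$ about the origin, and $c,C$ are positive constants that may change from line to line.

Let $\mathcal H$ be the RKHS of $K$ on $\mathbb R^n$, with norm $\|\cdot\|$, and put $k_x=K(x,\cdot)$. We write $\|\cdot\|_2$ for the norm of $L_2(\Omega)$. For a finite positive measure $\mu$ with compact support, $T_\mu=\int k_x\otimes k_x\,d\mu(x)$ is a positive trace class operator on $\mathcal H$. Define
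$$
\rho_\mu(x,t)=\langle k_x,(T_\mu+t)^{-1}k_x\rangle=\max_{0\ne f\in\mathcal H}\frac{f(x)^2}{t\|f\|^2+\int f^2d\mu},\qquad \Gamma_\mu(t)=\log\det(I+T_\mu/t).\tag{5}
$$
The function $\rho_\mu$ is continuous in $x$. It decreases in $t$, while $t\rho_\mu$ increases. A set used as a subscript stands for Lebesgue measure on that set.

If $J:\mathcal H\to L_2(\Omega)$ is the restriction map, then $T_\Omega=J^*J$ and $\mathrm O_K=JJ^*$. The vectors $e_i=\lambda_i^{-1/2}J^*\phi_i$ form an orthonormal eigenbasis of $(\ker J)^\perp$, and $e_i=\sqrt{\lambda_i}\phi_i$ on $\Omega$. This subspace contains $k_x$ for every $x\in\Omega$. Hence $\Gamma_\Omega=\Gamma$, and $\rho_\Omega=\rho$ on $\Omega$.

We shall use the following standard facts, in which $t$ is fixed and omitted.

**Proposition 1.**

(a) *If $\mu\le\nu$, then $\rho_\mu\ge\rho_\nu$ and $\Gamma_\mu\le\Gamma_\nu$.*

(b) *Translating $\mu$ and $x$ together changes neither $\rho_\mu(x)$ nor $\Gamma_\mu$. For radial $K$, the same holds for all isometries.*

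(c) *For all $\mu,\nu$, we have $\Gamma_\nu-\Gamma_\mu\ge\int\rho_\nu\,d(\nu-\mu)$.*

(d) *For $w>0$, we have $\Gamma_{\mu+w\delta_y}=\Gamma_\mu+\log(1+w\rho_\mu(y))$.*

*Proof.* Part (a) follows from $T_\mu\le T_\nu$. The maps in (b) act unitarily on $\mathcal H$, and (d) is the determinant formula for a rank-one perturbation.

For (c), put $\Delta=T_\nu-T_\mu$, $Q_s=(T_\mu+s\Delta+t)^{-1}$ and $F(s)=\Gamma_{(1-s)\mu+s\nu}$. Then $F'(s)=\operatorname{tr}(Q_s\Delta)$ and $F''(s)=-\operatorname{tr}\big((Q_s^{1/2}\Delta Q_s^{1/2})^2\big)\le0$. Thus $F(1)-F(0)\ge F'(1)$, which is the claim. ∎

The first lemma connects $\rho$ with the truncation error in both directions.

**Lemma 1.** *For $x\in\Omega$ and $t>0$,*
$$
K_N(x,x)\le(\lambda_{N+1}+t)\rho(x,t),\qquad \sum_{i\le N}\phi_i(x)^2\le2\rho(x,\lambda_N).\tag{6}
$$
*If $f\in\mathcal H$ satisfies $f(x)=1$ and $8\rho(x,\lambda_N)\|f\|_2^2\le1$, then $K_N(x,x)\ge1/(4\|f\|^2)$.*

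*Proof.* Both inequalities in (6) hold term by term. On $\Omega$ we have $f=\sum a_i\phi_i$, where $\sum a_i^2\le\|f\|_2^2$ and $\sum a_i^2/\lambda_i\le\|f\|^2$. Splitting the series at $N$ and applying Cauchy–Schwarz gives
$$
1\le\|f\|_2\sqrt{2\rho(x,\lambda_N)}+\|f\|\sqrt{K_N(x,x)}\le\tfrac12+\|f\|\sqrt{K_N(x,x)}.\qquad∎
$$

**Lemma 2.** *If $K$ is radial, $B$ is a ball and $x\in\partial B$, then $\rho_B(x,t)\le\Gamma_B(t)/|B|$.*

*Proof.* Take $B=B_a$ and fix $t$. By rotation invariance, $\rho_B(y)=g(|y|)$ for a continuous function $g$. Let $M\in\mathbb N$, $\delta=a/M$ and $s\in\{\delta,2\delta,\dots,a\}$.

Suppose that $s-\delta<|y|\le s$. Translation by $(a-s)y/|y|$ maps $B_s$ into $B_a$, and maps $y$ to a point whose norm lies in $[a-\delta,a]$. By Proposition 1(a,b), $\rho_{B_s}(y)\ge\min_{[a-\delta,a]}g$. Proposition 1(c) now gives
$$
\Gamma_{B_s}-\Gamma_{B_{s-\delta}}\ge|B_s\setminus B_{s-\delta}|\min_{[a-\delta,a]}g .
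$$
Summing over $s$ and letting $M\to\infty$, we obtain $\Gamma_B\ge|B|\,g(a)$. ∎

For general stationary kernels, we replace the spherical shells by a random chain of points. We need two properties of caps. For $0<\varepsilon\le1$,
$$
v(\varepsilon h)\ge\varepsilon^nv(h),\qquad v(\varepsilon h)\le n\varepsilon\,v(h),\tag{7}
$$
the second provided that $h$ is at most the minimal width of $D$. Indeed, contracting a cap of width $h$ by the factor $\varepsilon$ about a top point puts it inside the parallel cap of width $\varepsilon h$. Contracting it by $1-\varepsilon$ about a point of its base puts it outside the interior of that smaller cap, and $1-(1-\varepsilon)^n\le n\varepsilon$. The first inequality also shows that the nondecreasing function $v$ is continuous, so $h_N$ is well defined.

**Lemma 3.** *Let $D$ be a convex body with $B_r\subset D\subset B_b$. There is $c>0$ with the following property. For every $x\in D$, $h\in(0,1]$ and $m=\lceil1/h\rceil$, there are a vector $u$ and an origin-symmetric convex body $U$ with $|U|\ge c\,v(h)$ such that the sets*
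$$
x+ju+2U,\qquad 1\le j\le m,
$$
*are disjoint subsets of $D$, and $ju+U\subset B_{r/2}$ for $1\le j\le m$.*

*Proof.* Write $x=az$ with $z\in\partial D$ and $0\le a\le1$. Put
$$
\eta=\frac r{4b},\quad \varepsilon=\frac\eta m,\quad u=-\varepsilon z,\quad y=(1-\varepsilon)z,\quad M=(D-y)\cap(y-D),\quad U=\frac\eta2M .
$$
Since $M\subset B_b$, we have $2U\subset B_{r/4}$. Also $|ju|\le r/4$, so $ju+U\subset B_{r/2}$.

The set of points $y'$ with $y'+2U\subset D$ is convex and contains both $y$ and $-\eta z$. Every $x+ju$ lies on the segment between these two points, which proves the inclusions in $D$. If two of the sets intersected, then $u\in4U\subset\frac12M$. This would give $y-2u=(1+\varepsilon)z\in D$, which is impossible.

It remains to compare $M$, a Macbeath region, with a cap. Such comparisons are classical [4], and we include a short argument. Let $P$ be the polar body of $D-y$, and let $p_0$ be its centroid. The centroid inequality $-(P-p_0)\subset n(P-p_0)$ [5, §34] says that $((n+1)p_0-p)/n\in P$ for every $p\in P$. If $w\in D-y$ and $w\cdot p_0\ge0$, it follows that $-w\cdot p\le n$ for every $p\in P$. Thus $-w/n\in D-y$, and $w\in nM$.

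Consequently, $y+nM$ contains the cap $\{y'\in D:\theta\cdot y'\ge\theta\cdot y\}$, where $\theta=p_0/|p_0|$, or $\theta$ is any unit vector if $p_0=0$. With $H=\max_{y'\in D}\theta\cdot y'\ge r$, this cap has width $H-(1-\varepsilon)\theta\cdot z\ge\varepsilon r$. Since $\varepsilon\ge\eta h/2$, inequality (7) gives $|M|\ge n^{-n}v(\varepsilon r)\ge c\,v(h)$. ∎

**Lemma 4.** *Let $\Omega$ be a union of congruent copies of a convex body $D$. There is $A=A(D)$ such that every stationary kernel satisfies*
$$
\rho\Big(x,\frac{t\,v(h)}h\Big)\le\frac{A\,e^{h\Gamma(t)}}{v(h)}\qquad(x\in\Omega,\ t>0,\ 0<h\le1).
$$

*Proof.* By Proposition 1(a), we may replace $\Omega$ by a copy of $D$ containing $x$. An isometric change of coordinates preserves stationarity, so we may assume $\Omega=D\supset B_r$.

Take $m,u,U$ from Lemma 3. After shrinking $U$, its volume is $w=c\,v(h)$, where $c=c(D)\le|B_{r/2}|/2$. Put $s=t\,v(h)/h$. Let $Z_1,\dots,Z_m$ be independent and uniform on $U$, and define
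$$
y_j=ju+Z_j,\qquad \nu=w\sum_{j=1}^m\delta_{y_j}.
$$
We estimate $\Gamma_\nu(s)$ from both sides.

For a fixed realization, let $\nu_z$ be the translate of $\nu$ by $z$, and let $\bar\nu$ be the average of $\nu_z$ over $z\in B_{r/2}$. Apply Proposition 1(c) to $\bar\nu$ and $\nu_z$, and average over $z$. Since $\Gamma_{\nu_z}=\Gamma_\nu$, this gives $\Gamma_\nu\le\Gamma_{\bar\nu}$. The measure $\bar\nu$ is supported in $B_r$ and has density at most $mw/|B_{r/2}|\le v(h)/h=s/t$. Hence
$$
\Gamma_\nu(s)\le\Gamma(t).\tag{8}
$$

For the lower bound, add the atoms of $\nu$ in the order $y_m,\dots,y_1$. Proposition 1(b,d) gives
$$
\Gamma_\nu(s)=\sum_{j=1}^m\log\big(1+w\rho_{\mu_j}(x,s)\big),\qquad \mu_j=w\sum_{l>j}\delta_{x+y_l-y_j}.
$$
The random point $x+y_l-y_j$ has density at most $1/w$, supported in $x+(l-j)u+2U$. For fixed $j$ these sets are disjoint subsets of $D$. Therefore $\mathbb E\mu_j$ is dominated by Lebesgue measure on $D$.

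Let $f$ attain the maximum in (5) for $\rho(x,s)$, normalized by $f(x)=1$. Then
$$
\mathbb E\frac1{\rho_{\mu_j}(x,s)}\le s\|f\|^2+\mathbb E\int f^2d\mu_j\le s\|f\|^2+\|f\|_2^2=\frac1{\rho(x,s)}.
$$
The function $a\mapsto\log(1+w/a)$ is convex and decreasing. Jensen's inequality and (8) thus yield
$$
m\log\big(1+w\rho(x,s)\big)\le\mathbb E\,\Gamma_\nu(s)\le\Gamma(t).
$$
Since $1/m\le h$, the lemma follows with $A=1/c$. ∎

For radial kernels there is a better estimate at corners, because eigenvalue decay forces some smoothness. The Fourier estimate in the next proof is a standard trace inequality; compare [1].

**Lemma 5.** *Let $n\ge2$, and let $\Omega$ be a union of congruent copies of a convex body $D$. Suppose that $K$ is radial and $\lambda_i=\mathcal O(i^{-\beta})$ with $\beta>1$. Put $p=(n-1)(\beta-1)$. Then $\sup_{x\in\Omega}\rho(x,R^{-p-n})\le CR^n$ for $R\ge1$.*

*Proof.* By Bochner's theorem, $K(x,y)=\int e^{\mathrm i\xi\cdot(x-y)}d\sigma(\xi)$ for a finite rotation invariant measure $\sigma$. We first show that
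$$
\sigma\{|\xi|>R\}\le CR^{-p}\qquad(R>0).\tag{9}
$$
It suffices to consider large $R$. Let $\sigma'$ be the restriction of $\sigma$ to $\{|\xi|>R\}$, let $\tau$ be its mass, and let $K'$ be the corresponding kernel. By rotation invariance, every unit ball has $\sigma'$-measure at most $C\tau R^{1-n}$.

Fix a real $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ on $\Omega$. For $g\in L_2(\Omega)$, the identity $g=g\chi$ and Cauchy–Schwarz give $|\hat g|^2\le C|\hat g|^2*|\hat\chi|$. Since $\hat\chi$ decays rapidly,
$$
\langle g,\mathrm O_{K'}g\rangle=\int|\hat g|^2d\sigma'\le C\tau R^{1-n}\|g\|_2^2 .
$$
Also $\mathrm O_{K'}\le\mathrm O_K$. Bounding the first $M$ eigenvalues of $\mathrm O_{K'}$ by its norm and the others by those of $\mathrm O_K$, we get
$$
|\Omega|\tau=\operatorname{tr}\mathrm O_{K'}\le CM\tau R^{1-n}+S_K^M .
$$
Taking $M=\lfloor cR^{n-1}\rfloor$ with small $c$ proves (9).

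Now let $x\in D'\subset\Omega$, where $D'$ is a copy of $D$, and fix an integer $q>p/2$. Polynomials of degree less than $q$ satisfy $\sup_{D'}|P|\le C\|P\|_{L_2(D')}$. Hence there is $\psi\in L_2(D'-x)$, with norm bounded independently of $x$, such that $\int\psi P=P(0)$ for all these polynomials. Define
$$
Lf=\int\psi(z)f(x+z/R)\,dz .
$$
By convexity, $L$ uses only values in $D'$, so $|Lf|^2\le CR^n\|f\|_2^2$. By Taylor's formula and (9), the squared norm of the functional $f\mapsto f(x)-Lf$ on $\mathcal H$ is
$$
\int\Big|1-\int\psi(z)e^{\mathrm i\xi\cdot z/R}dz\Big|^2d\sigma(\xi)\le C\int\min(1,|\xi|/R)^{2q}\,d\sigma(\xi)\le CR^{-p}.
$$
Thus $f(x)^2\le CR^n(R^{-p-n}\|f\|^2+\|f\|_2^2)$, and (5) finishes the proof. ∎

Our radial examples are built from the kernels
$$
E_R(x,y)=\int_{\mathbb S^{n-1}}\cos\big(R\omega\cdot(x-y)\big)\,d\omega,
$$
where $n\ge2$ and $d\omega$ is the uniform probability measure.

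**Lemma 6.** (a) *Let $\Omega\subset B_b$ and let $L\ge2ebR$ be an integer. On $\Omega$, the kernel $E_R$ is the sum of a positive definite kernel of rank at most $2L^{n-1}$ and a positive definite kernel with diagonal at most $2\cdot4^{-L}$.*

(b) *Let $g$ be smooth and even on $\mathbb S^{n-1}$, and put $F_g(y)=\int g(\omega)\cos(\omega\cdot y)\,d\omega$. The function $y\mapsto F_g(R(y-x))$ has norm at most $\|g\|_{L_2(d\omega)}$ in the RKHS of $E_R$. For $s\ge1$ and $|\theta|=1$,*
$$
|F_g(s\theta)|\le C_n|g(\theta)|s^{-(n-1)/2}+C_gs^{-(n+1)/2}.\tag{10}
$$
*Moreover, $F_g(s\theta)=\mathcal O(s^{-n})$ uniformly for $\theta$ bounded away from the support of $g$.*

*Proof.* The functions $\Phi_x(\omega)=\cos(R\omega\cdot x)+\sin(R\omega\cdot x)$ satisfy $E_R(x,y)=\langle\Phi_x,\Phi_y\rangle_{L_2(d\omega)}$. Polynomials of degree less than $L$ span a subspace of $L_2(d\omega)$ of dimension at most $2L^{n-1}$. For $x\in\Omega$, Taylor's formula bounds the distance from $\Phi_x$ to this subspace by $\sqrt2(bR)^L/L!\le\sqrt2\cdot2^{-L}$. Orthogonal decomposition proves (a).

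The norm bound in (b) follows from $F_g(Ry)=\langle g,\Phi_y\rangle$ and translation invariance. The phase $\omega\mapsto\omega\cdot\theta$ has only the nondegenerate critical points $\pm\theta$. The remaining assertions are therefore the standard stationary and nonstationary phase estimates [8, §7.7]. ∎

**Proof of Theorem 1.** Every $x\in\Omega$ lies in a ball of radius $r$ contained in $\Omega$. Move from $x$ a distance $r/2$ in the direction of its centre, or in any direction if $x$ is the centre. The ball $B$ of radius $r/2$ about the resulting point lies in $\Omega$ and has $x$ on its boundary. By Proposition 1(a) and Lemma 2,
$$
\rho(x,t)\le\rho_B(x,t)\le\Gamma_B(t)/V\le\Gamma(t)/V .
$$

By (6), $C_K^N\le2t\Gamma(t)/V$ whenever $t\ge\lambda_{N+1}$. Taking $t=\lambda_{N+1}$ and using $\log(1+s)\le s$ for the terms with $i>N$ gives the first bound in (2). Concavity of the logarithm gives
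$$
\Gamma(t)\le N\log\Big(1+\frac{S_K^0}{Nt}\Big)+\frac{S_K^N}t .\tag{11}
$$
The choice $t=S_K^N/N\ge\lambda_{2N+1}$ then gives the second bound.

Finally, suppose that $\lambda_i\le Q\lambda_{2i}$ for all $i$. For $i\le N$ we have $\lambda_i/\lambda_{N+1}\le Q^{\lceil\log_2((N+1)/i)\rceil}$, so the sum of logarithms in (2) is $\mathcal O(N)$. Moreover, $N\lambda_{N+1}\le QN\lambda_{2N}\le QS_K^N$. Hence $C_K^N\asymp S_K^N$. ∎

**Proof of Theorem 2.** Sufficiency is Theorem 1, and necessity is trivial for $n=1$. Let $n\ge2$ and assume the inequality. We first deduce a bound on short chords, and then a bound on curvature. Constants without subscripts depend only on $\Omega$ and $A$.

Take $K=E_R$ and $t=\tau R^{1-n}$, with $\tau\in(0,1/2)$ fixed. For $L=\lceil2ebR\rceil$ and $N=2L^{n-1}$, Lemma 6(a) and Weyl's inequalities give $S_K^N\le2|\Omega|4^{-L}$. By (11),
$$
\limsup_{R\to\infty}R^{1-n}\Gamma(t)\le C\log(1/\tau).\tag{12}
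$$

Fix $x\in\partial\Omega$, and let $\ell(\omega)$ be the length of the chord $\Omega\cap(x+\mathbb R\omega)$. For $f(y)=F_g(R(y-x))$, polar coordinates about $x$ and (10) give
$$
R^{n-1}\|f\|_2^2\le C\int g^2\ell\,d\omega+C_g/R .
$$
By (5), $\liminf_R R^{1-n}\rho(x,t)\ge c(\int g)^2/\int g^2(\tau+\ell)$. Approximating $1/(\tau+\ell)$ in $L_2(d\omega)$ by smooth even functions $g$, we obtain
$$
\liminf_{R\to\infty}R^{1-n}\rho(x,t)\ge c\int\frac{d\omega}{\tau+\ell(\omega)}=c\int_0^\infty\frac{a(s)}{(\tau+s)^2}\,ds,\tag{13}
$$
where $a(s)$ is the measure of $\{\omega:\ell(\omega)<s\}$. Comparing (12) with (13) and letting $\tau\to0$ shows that
$$
\liminf_{s\to0}a(s)/s\le C.\tag{14}
$$

Put the origin in the interior of $\Omega$, and let $p$ be the Minkowski functional of $\Omega$. Let $w$ be a subgradient of $p$ at $x$. Then $w\cdot x=1$ and $c\le|w|\le C$. The function
$$
q(y)=p(x+y)-w\cdot(x+y)
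$$
is nonnegative, convex and $C$-Lipschitz, with $q(0)=0$. Put $\delta(s)=\max_{|y|\le s}q(y)\le Cs$. We claim that, for some $C_1=C_1(\Omega)$ and all small $s$,
$$
a(2C_1s)\ge c\,\delta(s)/s.\tag{15}
$$

Assume that $\delta=\delta(s)>0$, with the maximum attained at $y_0$. Define $y_1$ by $x+y_1=(x+y_0)/(1+w\cdot y_0)$. Then $y_1\in w^\perp$ and $|y_1|\le C_1s$, and homogeneity of $p$ gives $q(y_1)\ge\delta/2$. By convexity, $q\ge\delta/2$ on a half-space of $w^\perp$ whose boundary contains $y_1$. This half-space contains a fixed positive fraction of the sphere of radius $2C_1s$ in $w^\perp$.

Tilt those points of the sphere towards $-w$ through angles in $(0,c\delta/s)$. If $c$ is small, each resulting point $y$ satisfies $0<-w\cdot y<q(y)$. Then $x+y\notin\Omega$, and the ray from $x$ in direction $-y$ leaves $\Omega$ immediately. Thus $\ell(y/|y|)<2C_1s$. These directions have measure at least $c\delta/s$, which proves (15).

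By (14) and (15), $\liminf_{s\to0}\delta(s)/s^2\le C$ at every boundary point. By homogeneity, there is $M$ such that
$$
\liminf_{s\to0}\frac{p(z+s\theta)+p(z-s\theta)-2p(z)}{s^2}<2M
$$
whenever $p(z)\ge1/2$ and $|\theta|=1$. It follows that $p-M|\cdot|^2$ is concave on every segment in $\{p\ge1/2\}$. Otherwise, after subtraction of an affine function, it would have an interior minimum on a subsegment, and its small second differences there would be nonnegative.

For $x\in\partial\Omega$ and $|y|\le c$ we therefore have $q(y)+q(-y)\le2M|y|^2$, and so
$$
p(x+y)\le1+w\cdot y+2M|y|^2 .
$$
For a sufficiently small $r$ independent of $x$, the ball of radius $r$ centred at $x-rw/|w|$ thus lies in $\Omega$. The union of all balls of radius $r$ in $\Omega$ is convex and contains $\partial\Omega$. Hence it equals $\Omega$. ∎

On a ball, the integral in (13) has order $\log(1/\tau)$. For the same kernels, the effective dimension $\sum_i\lambda_i/(\lambda_i+t)$ is at most $CR^{n-1}$ for large $R$. So for $n\ge2$, inequality (1) is attained up to a constant, and $\Gamma$ cannot be replaced in it by the effective dimension. We do not claim that the logarithms in (2) are optimal.

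**Proof of Theorem 3.** Inequality (3) follows from Lemma 4 and (6). If $\lambda_i\le Ci^{-\beta}$, then
$$
\Gamma(t)\le\int_0^\infty\log(1+Cs^{-\beta}/t)\,ds=C't^{-1/\beta}.\tag{16}
$$
Lemma 4 with $t=h^\beta$ therefore gives
$$
\sup_{x\in\Omega}\rho\big(x,h^{\beta-1}v(h)\big)\le C/v(h)\qquad(0<h\le1).\tag{17}
$$
Taking $h=h_N$ and using (6) proves the upper bound in (4).

For the lower bound we use the Matérn kernels
$$
G_d(x,y)=\int_{\mathbb R^d}e^{\mathrm i\xi\cdot(x-y)}(1+|\xi|^2)^{-d\beta/2}\,d\xi .
$$
On a ball in $\mathbb R^d$, the eigenvalues of $G_d$ have order $i^{-\beta}$ [16]. The RKHS of $G_1$ is the Sobolev space $H^{\beta/2}(\mathbb R)$. For a unit vector $\theta$, put
$$
K^{(\theta)}(x,y)=G_n(x,y)+G_1(\theta\cdot x,\theta\cdot y).
$$
The eigenvalues of $T_\mu$ increase with $\mu$. Since $\Omega$ lies between two balls, the first summand has eigenvalues of order $i^{-\beta}$. The image of Lebesgue measure on $\Omega$ under $x\mapsto\theta\cdot x$ has bounded density and bounded support, so the second summand has eigenvalues $\mathcal O(i^{-\beta})$. By Weyl's inequalities, $K^{(\theta)}$ has $\lambda_i\asymp i^{-\beta}$, uniformly in $\theta$.

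Let $x_0$ maximize $\theta\cdot x$ on $\Omega$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi(0)=1$. For $h\le1$, put $f(y)=\chi(\theta\cdot(y-x_0)/h)$. Adding a positive definite kernel does not increase RKHS norms. Hence
$$
f(x_0)=1,\qquad\|f\|^2\le Ch^{1-\beta},\qquad\|f\|_2^2\le\big|\{y\in\Omega:\theta\cdot(x_0-y)\le h\}\big|.\tag{18}
$$

Now let $\Omega=D$ and $h=\varepsilon h_N$, and choose $\theta$ to attain $v(h)$. For large $N$, inequality (7) gives $\|f\|_2^2\le n\varepsilon\,v(h_N)$. Since $\lambda_N\asymp N^{-\beta}$, inequality (17) gives $\rho(x_0,\lambda_N)\le C/v(h_N)$. For a small fixed $\varepsilon$, Lemma 1 applies and yields $C_K^N\ge c\,h_N^{\beta-1}$. Multiplying the kernel by a fixed constant ensures $\lambda_i\le i^{-\beta}$. ∎

**Proof of Theorem 4.** We start with the upper bounds. By (6), it suffices to bound $\rho$. For radial kernels, use (1) and (16) in the first column. In the second column use Lemma 5, noting that $n/(p+n)=\alpha$ when $\kappa=n/(n-1)$.

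For stationary kernels we have $v(h)\ge ch^\kappa$ for $h\le1$. Here $\kappa=(n+1)/2$ if $D$ is a ball, and $\kappa=n$ for any $D$ by (7). Since $t\rho(x,t)$ increases, (17) gives $\rho(x,ch^{\beta-1+\kappa})\le Ch^{-\kappa}$, as required.

We turn to the examples. For $\kappa=1$, take $G_n$ and use $C_K^N\ge S_K^N/|\Omega|$. Each of the other examples will also have $\lambda_i\asymp i^{-\beta}$, and therefore $\rho(x,\lambda_N)\le CN^{\beta\alpha}$.

In the stationary row, take $K^{(\theta)}$ with a fixed $\theta$ for which the cap in (18) has volume $\mathcal O(h^\kappa)$. In the first column, let $x_0$ be a point of $\Omega$ farthest from the origin and let $\theta=x_0/|x_0|$, so that the cap lies in a cap of $B_{|x_0|}$. For a polytope, choose a vertex $x_0$ and a direction $\theta$ such that
$$
\theta\cdot(x_0-y)\ge c_0|x_0-y|\qquad(y\in\Omega)\tag{19}
$$
with $c_0>0$. In both cases, Lemma 1 and (18) with $h=\varepsilon N^{-\beta\alpha/\kappa}$ and small fixed $\varepsilon$ give $C_K^N\ge ch^{\beta-1}\asymp N^{-\beta(1-\alpha)}$.

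It remains to construct a radial kernel on a polytope. With $p=(n-1)(\beta-1)$, put
$$
W=\sum_{j\ge1}2^{-jp}E_{2^j},\qquad K=G_n+W .
$$
Let $\Omega\subset B_b$ with $b\ge1$. Given $k$, apply Lemma 6(a) to each term with $j\le k$, taking $L_j=\lceil2eb\,2^{(j+k)/2}\rceil$. This writes $W$ as a kernel of rank $\mathcal O(2^{k(n-1)})$ plus a positive definite kernel with diagonal $\mathcal O(4^{-2^{k/2}}+2^{-kp})=\mathcal O(2^{-kp})$. Therefore $S_W^N=\mathcal O(N^{1-\beta})$, and the eigenvalues of $W$ are $\mathcal O(i^{-\beta})$. By Weyl's inequalities, $K$ has $\lambda_i\asymp i^{-\beta}$.

Take $x_0,\theta$ as in (19). Choose a smooth even $g$ with $\int g\,d\omega=1$, supported in $\{|\omega\cdot\theta|\le c_0/2\}$. For $R=2^j$, let $f(y)=F_g(R(y-x_0))$. All directions from $x_0$ into $\Omega$ are bounded away from the support of $g$. By Lemma 6(b), $|f(y)|\le C(1+R|y-x_0|)^{-n}$ on $\Omega$, and
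$$
f(x_0)=1,\qquad\|f\|^2\le CR^p,\qquad\|f\|_2^2\le CR^{-n}.
$$
Choose the least $R=2^j$ with $R^n\ge\varepsilon^{-1}N^{\beta\alpha}$. For small fixed $\varepsilon$, Lemma 1 gives $C_K^N\ge cR^{-p}\asymp N^{-\beta(1-\alpha)}$. ∎

## 3. Applications

**Continuity of the kernel of $\mathrm O_K^\gamma$.** For $0<\gamma<1$, put $K^\gamma(x,y)=\sum_i\lambda_i^\gamma\phi_i(x)\phi_i(y)$. Boundedness of $K^\gamma$ is the embedding property used in learning theory [7, 14]. It requires $\sum_i\lambda_i^\gamma<\infty$. For radial kernels under the ball condition, this is also sufficient.

**Theorem 5.** *Under the hypotheses of Theorem 1, for $0<\gamma<1$,*
$$
\frac1{|\Omega|}\sum_i\lambda_i^\gamma\ \le\ \sup_{x\in\Omega}K^\gamma(x,x)\ \le\ \frac1{\gamma V}\sum_i\lambda_i^\gamma .
$$
*If the sum is finite, the series for $K^\gamma$ converges uniformly on $\Omega\times\Omega$ to a continuous kernel.*

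*Proof.* The lower bound follows by integration over $\Omega$. With $c_\gamma=\pi/\sin(\pi\gamma)$, termwise integration gives
$$
\int_0^\infty\rho(x,t)\,t^{\gamma-1}dt=c_\gamma K^\gamma(x,x),\qquad\int_0^\infty\Gamma(t)\,t^{\gamma-1}dt=\frac{c_\gamma}\gamma\sum_i\lambda_i^\gamma .\tag{20}
$$
The upper bound now follows from (1). If the sum is finite, (1) and dominated convergence show that $K^\gamma(x,x)$ is continuous. Dini's theorem gives uniform convergence on the diagonal, and Cauchy–Schwarz extends it to $\Omega\times\Omega$. ∎

The infimum of those $\gamma$ for which $K^\gamma$ is bounded is called the *embedding index*. When $\lambda_i\asymp i^{-\beta}$, Theorem 5 shows that it equals $1/\beta$. This is the hypothesis on the kernel under which [17] proves that spectral regression algorithms are minimax optimal for all source exponents in $(0,1)$.

In the other cases of Theorem 4, the first identity in (20) shows that the index is at most $\alpha$. Our examples attain this value, because $C_K^N\le\lambda_{N+1}^{1-\gamma}\sup_xK^\gamma(x,x)$. In particular, the index can exceed $1/\beta$ for a radial kernel on a cube, and for a stationary kernel on a ball.

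**The size of eigenfunctions.** Under the hypotheses of Theorem 1, inequalities (1) and (6) give
$$
\sup_{x\in\Omega}\sum_{i\le N}\phi_i(x)^2\le\frac{2\Gamma(\lambda_N)}V .
$$
If $\lambda_i\asymp i^{-\beta}$, the right side is $\mathcal O(N)$. The squared eigenfunctions are then uniformly bounded on average over the index, although we do not assert that they are bounded individually. For the radial example on a polytope even the averaged bound fails, since it would imply $C_K^N=\mathcal O(N^{1-\beta})$.

**Posterior variance for random designs.** Keep the hypotheses of Theorem 1. Observe a Gaussian process with covariance $K$ at independent uniform points $x_1,\dots,x_m\in\Omega$, with independent Gaussian noise of variance $\tau>0$. Put $t=\tau|\Omega|/m$ and $\mu=\frac{|\Omega|}m\sum_j\delta_{x_j}$. The posterior variance is $P_m(x)=t\rho_\mu(x,t)$.

We use the following dimension-free inequality [11]. If $Y_j$ are independent copies of a Hilbert space valued vector $Y$ with $\|Y\|^2\le M$ and $\|\mathbb E\,Y\otimes Y\|\le1$, then
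$$
\Big\|\frac1m\sum_{j=1}^mY_j\otimes Y_j-\mathbb E\,Y\otimes Y\Big\|\le\frac12
$$
with probability at least $1-4m^2e^{-cm/M}$, where $c$ is an absolute constant.

Apply this to $Y_j=|\Omega|^{1/2}(T_\Omega+t)^{-1/2}k_{x_j}$. By (1), we may take $M=|\Omega|\Gamma(t)/V$. With the stated probability, $T_\mu+t\ge\frac12(T_\Omega+t)$, and hence
$$
\sup_{x\in\Omega}P_m(x)\le\frac{2|\Omega|}V\cdot\frac{\tau\,\Gamma(\tau|\Omega|/m)}m .
$$
A bound of this form was proved in [12] for uniformly bounded eigenfunctions and polynomial eigenvalue decay. For radial kernels under the ball condition, the bound above requires neither assumption.
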